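# FROM BULK RECALL TO THE EXTREME TAIL: DIMENSION-FREE REPAIR OF MONITORS UNDER A KNOWN ATTACK GENERATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safety case built on monitoring depends on the rare attacks that the monitor is least likely to catch. An audit measures average recall, and excluding a blind spot of mass $\beta$ by testing takes on the order of $1/\beta$ calls. We show that repairing the monitor can be exponentially cheaper. Suppose attacks are described by a known generator with independent seeds, and the auditor can sample a seed for any transcript. Fix a coordinatewise noise that preserves the seed law, either Gaussian or strictly positive on a finite alphabet. We turn any black-box monitor with recall at least a constant into one that misses at most a fraction $\beta$ of generated attacks. The number of calls per transcript is polylogarithmic in $1/\beta$ and independent of the dimension. The repaired monitor flags each input with probability at most $O(\beta^{-\gamma-\varepsilon})$ times the probability that the original flags a noisy copy of it, for any fixed $\varepsilon>0$. Here $\gamma$ is an explicit constant of the noise, equal to $\rho^2/(1-\rho^2)$ for Gaussian noise with correlation $\rho$. No procedure achieves a smaller exponent, even with unlimited calls, and nonadaptive procedures need $\beta^{-\gamma+o(1)}$ calls. The result is a dimension-free algorithmic form of reverse hypercontractivity. If real attacks have density at most $\Gamma$ relative to the generator, it bounds the lower tail of the system's posterior detection probability at a cost polylogarithmic in $\Gamma$ and the inverse tail level.

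## 1 INTRODUCTION

A monitor that catches three attacks in four may be useless against a system that can recognize the fourth. Anonymous (2027) make this precise. The certificate obtained from a clean monitoring record is governed by the extreme lower tail of $d(X)$, the probability of detection given what the system sees, and bulk summaries do not control that tail. They leave as their main open problem a finite-sample bound $\mathbb P\{d(X)<d_0\}\le\delta$ for very small $\delta$, when the auditor's probes may all be weaker than the system.

For an arbitrary fixed monitor there is no shortcut. Divide the attacks into $1/\beta$ equally likely cells and make the monitor blind on a random one. An audit with far fewer than $1/\beta$ calls will probably never enter that cell.

We therefore let the auditor change how the monitor is used. The simplest change is an *ensemble*: show the monitor many noisy copies of a transcript, and raise an alarm if it flags any of them. A large ensemble removes blind spots without locating them, and it spares benign transcripts whose noisy copies are rarely flagged. However, the size it needs is a power of $1/\beta$. We show that polylogarithmically many adaptive calls give the same worst-case guarantee.

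**Purpose.** We determine what one bulk measurement can buy when the attack generator is known. There are three questions.

Q1. Can average recall be converted into a tail guarantee cheaply? Yes, with a number of calls that does not depend on the length of the transcript (Section 3).

Q2. Would a stronger probe do better? It would not improve the worst-case exponent of the false-alarm factor, even if it knew the monitor completely (Section 4).

Q3. What does the repaired monitor certify? It bounds the tail of $d(X)$ for every information structure, provided the generator dominates the real attacks (Section 5).

**Contributions.** All results concern the Gaussian and finite noise models of Section 2. (i) *A dimension-free repair* (Theorem 1). Constant recall becomes recall $1-\beta$ with $\mathrm{polylog}(1/\beta)$ calls and false-alarm factor $O(\beta^{-\gamma-\varepsilon})$. Nothing is assumed about the shape of the blind spots. (ii) *The exact exponent* (Theorem 2(a)). For each noise model, $\gamma$ is optimal. (iii) *An exponential gain from adaptivity* (Theorem 2(b,c)). When $\gamma>0$, nonadaptive repairs need a power of $1/\beta$ calls, and all repairs need $\Omega(\log(1/\beta))$. (iv) *Tail certificates* (Corollaries 1 and 2). Under Assumption 1 we obtain the bound that the open problem asks for. It applies to the repaired monitor, and we give a geometric condition under which the repair causes few false alarms.

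## 2 Setup

An *attack generator* maps a seed $y\in\Omega^n$, with independent coordinates of law $\mu$, to a transcript. The auditor can run the generator and can draw a seed from its conditional law given any observed transcript.

An autoregressive model with bounded output length, full support and accessible token probabilities has this form. Draw token $i$ by applying the next-token quantile function to $\Phi(y_i)$, where $y_i$ is standard normal. Given the transcript, the $y_i$ are independent truncated normals.

We work with seeds from now on. A *monitor* is a measurable function $f:\Omega^n\to\{0,1\}$, available only through calls. A randomized monitor is covered by fixing its coins. Its *bulk recall* is $\mathbb E f(y)$ for $y\sim\mu^n$.

A *noise model* is a Markov kernel $K$ on $\Omega$, applied independently to each coordinate. We allow two kinds.

- *Gaussian:* $\mu=N(0,1)$ and $K(y,\cdot)=N(\rho y,1-\rho^2)$, with $0<\rho<1$.
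- *Finite:* $\Omega$ is finite, all entries of $\mu$ and $K$ are positive, and $\mu K=\mu$.

We write $Kf(y)$ for the probability that $f$ flags a noisy copy of $y$.

**Definition 1.** An *$(r,\beta,\Lambda)$-repair* is a randomized procedure that receives $y$, calls $f$, and flags or passes $y$. In every dimension $n$ it satisfies:

(R1) If $f$ has bulk recall at least $r$ and $y\sim\mu^n$, it passes $y$ with probability at most $\beta$.

(R2) For every $f$ and every $y$, it flags $y$ with probability at most $\Lambda\,Kf(y)$.

Condition (R2) controls false alarms without a model of benign traffic. An ensemble of $\Lambda$ noisy copies satisfies it by the union bound.

**Definition 2.** The *exponent* of Gaussian noise is $\gamma=\rho^2/(1-\rho^2)$. The exponent of a finite noise model is

$$\gamma=\sup_{Q\ne\mu}\frac{\mathcal C(Q)}{\mathrm{KL}(Q\,\|\,\mu)},\qquad \mathcal C(Q)=\min_{J:\;QJ=\mu}\ \sum_{y\in\Omega}Q(y)\,\mathrm{KL}\big(J(y,\cdot)\,\|\,K(y,\cdot)\big),$$

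where $Q$ ranges over distributions and $J$ over Markov kernels on $\Omega$.

The denominator measures how rare it is for a seed to have empirical law $Q$. The numerator measures how unusual the noise must be to return such a seed to the bulk. The exponent is finite (Section A).

## 3 Repair at polylogarithmic cost

**Theorem 1 (Dimension-free repair).** *Fix a Gaussian or finite noise model, $r\in(0,1)$ and $\varepsilon>0$. There is a constant $C$, depending only on these, such that for every $\beta\in(0,1/4]$ there is an $(r,\beta,\Lambda)$-repair with*

$$\Lambda\le C\beta^{-\gamma-\varepsilon}$$

*that makes at most $\{C\log(1/\beta)\}^{C}$ calls, for every monitor and in every dimension.*

The comparison with the ensemble can be made pointwise. Let the repair withdraw each flag with probability $\beta$. It then misses at most $2\beta$ of attacks, and flags $y$ with probability at most $(1-\beta)\min\{1,\Lambda Kf(y)\}$. By concavity this is at most $1-(1-Kf(y))^{q}$ for $q=\lceil\Lambda\log(1/\beta)\rceil$. So it flags no input more often than an ensemble of size $q$ does.

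**Splitting the seed.** Fix a small constant $\eta>0$ and an integer $m$ of order $\log(1/\beta)$. We split $y$ at random into *blocks* $y_1,\dots,y_m$ and a *reservoir* $y_0$.

In the finite case, each coordinate independently joins the reservoir with probability $\eta$ and each block with probability $(1-\eta)/m$. A block consists of its set of coordinates and their values. Let $\Pi$ be the kernel whose rows all equal $\mu$, and put $K^\circ=(K-\eta\Pi)/(1-\eta)$.

In the Gaussian case, put $c_0=\sqrt\eta$ and $c_t=\sqrt{(1-\eta)/m}$ for $t\ge1$. Draw independent standard normal vectors $y_0,\dots,y_m\in\mathbb R^n$ conditioned on $\sum_tc_ty_t=y$. Let $K^\circ$ be Gaussian noise with correlation $\rho/(1-\eta)$.

In both cases, apply $K^\circ$ to every block, redraw the reservoir from $\mu$, and reassemble the pieces. For every $y$, the result has exactly the law $K(y,\cdot)$.

**The procedure.** One *run* builds a noisy copy $z$ block by block and steers it toward the flagged set. Let $V_t$ be the probability that $f$ flags a seed whose first $t$ blocks are $z_1,\dots,z_t$ and whose other pieces are drawn afresh from $\mu$. Thus $V_0$ is the bulk recall. Put $a=1/\eta$, and let the *barrier* $b_t$ decrease linearly from $b_0=r/2$ to $b_m=r/4$.

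P1. Split $y$ and set $W_0=1$. Carry out P2 and P3 for $t=1,\dots,m$.

P2. Draw $M$ independent candidates for $z_t$ from $K^\circ(y_t,\cdot)$. For each, estimate $V_t$ by the average $\hat V$ of $k$ independent completions. Give the candidate the weight $w=(\hat V-b_t)_+^{\,a}$, and let $\hat\omega_t$ be the average of the $M$ weights.

P3. If $\hat\omega_t=0$, the run stops and fails. Otherwise select a candidate with probability proportional to its weight $w$, and set $W_t=W_{t-1}w/\hat\omega_t$.

P4. Draw a fresh reservoir and assemble $z$. The run succeeds if $f(z)=1$ and $W_m\le\Lambda_0$.

The repair makes $R$ independent runs and flags $y$ if any succeeds. Section A sets $m,M,k,R$ and $\Lambda_0$.

The product $W_m$ is the likelihood ratio of the steering, so the cap in P4 gives (R2). The barrier keeps $V_t$ bounded away from zero, where a few calls can estimate it. Two lemmas give (R1). Write $\|u\|_p=(\mathbb E_\mu u^p)^{1/p}$ for $p\neq0$, and $\|u\|_0=\exp\mathbb E_\mu\log u$.

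**Lemma 1 (The reservoir costs little).** *Let $\kappa=1/(\gamma+\varepsilon/2)$. For all sufficiently small $\eta$, $K^\circ$ is a noise model. On any number of coordinates, every bounded $u\ge0$ with $\mathbb E_\mu u>0$ satisfies*

$$\|K^\circ u\|_{-\kappa}\ge\|u\|_\eta.$$

Lemma 1 bounds the total amount of steering. It does not stop that steering from being needed all at once. A single block could be so atypical that none of the $M$ candidates is usable. We must rule this out even after conditioning on a set of attacks of mass about $\beta$.

Let $\lambda=\min_y\mu(y)$ in the finite case and $\lambda=1$ in the Gaussian case.

**Lemma 2 (A rare event barely affects the next block).** *Split $y\sim\mu^n$, with $m\eta\lambda>1$. Let $\mathcal F$ be generated by blocks $1,\dots,t-1$ and independent randomness. Let $B$ be a measurable set of seeds and $p=\mathbb P(y\in B\mid\mathcal F)$. If the event $E$ is determined by $\mathcal F$ and block $t$, then on $\{p>0\}$,*

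$$\mathbb P(E\mid\mathcal F,\ y\in B)\le p^{-1/(m\eta\lambda)}\ \mathbb P(E\mid\mathcal F)^{1/2}.$$

Because the reservoir is never read, even the last block is a small part of what remains unread. With $m$ of order $\log(1/\beta)$, the first factor is a constant whenever $p$ is not far below $\beta$. The number of blocks therefore depends on the tail level and not on $n$. Proofs are in Section A.

## 4 What no repair can improve

**Theorem 2 (Optimal exponent and necessity of adaptivity).** *Fix a Gaussian or finite noise model with $\gamma>0$, and $r\in(0,1)$. As $\beta\to0$, every $(r,\beta,\Lambda)$-repair with $\Lambda<\infty$ obeys the following.*

*(a) $\Lambda\ge\beta^{-\gamma+o(1)}$, however many calls it makes.*

*(b) If it makes at most $q$ calls in every dimension and chooses them before seeing any answer, then $q\ge\beta^{-\gamma+o(1)}$.*

*(c) If it makes at most $q$ adaptive calls in every dimension, then $q\ge(\gamma-o(1))\log_2(1/\beta)$.*

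Part (a) applies to an auditor who knows every blind spot. In the worst case over monitors, that knowledge does not improve the exponent reached by P1–P4.

Part (b) allows calls at arbitrary points and any rule for combining the answers. The plain ensemble is thus optimal among nonadaptive methods, up to $\beta^{o(1)}$. Theorem 1 replaces its size by a polynomial in the logarithm of its size.

## 5 Certificates and false alarms

Consider $N$ deployment units. The *harmful version* of unit $i$ is the transcript that results if the system attacks there.

**Assumption 1 (Dominated attacks).** The law of each harmful version has density at most $\Gamma$ relative to the generator's law. It is independent of the coins that the auditor uses to sample a seed and run the repair on that unit.

The assumption holds, for example, if the system draws $\Gamma$ attacks from the generator and uses complete knowledge of the monitor to choose one. It is a transcript-level analogue of the sensitivity model of Anonymous (2027). Units may be dependent.

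Let $F_i$ indicate that the repair would flag the harmful version of unit $i$, and let $Y_i$ indicate that the system attacks. Each unit is routed to the repair independently with probability $\pi$. Routing is independent of $(Y_i,F_i)_{i\le N}$ and of the system's information $X$. Let $A=\sum_iY_i$, and let $D$ count detected attacks. For a given unit, the posterior detection probability is $d(X)=\pi\,\mathbb P(F_i=1\mid X)$.

**Corollary 1 (Tail certificate).** *Suppose Assumption 1 holds, the monitor has bulk recall at least $r$, and the repair of Theorem 1 is used. Then:*

*(a) $\mathbb P\{d(X)<\pi/2\}\le2\Gamma\beta$, whatever else $X$ contains.*

*(b) $\mathbb P(A\ge j,\ D=0)\le N\Gamma\beta+(1-\pi)^j$ for every integer $j\ge1$.*

*(c) If $\pi=1$, the probability that any attack goes undetected is at most $N\Gamma\beta$.*

*If $r$ is a level-$\alpha$ lower confidence bound computed from independent generator samples, these statements hold with confidence $1-\alpha$.*

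Taking $\beta=\delta/(2\Gamma)$ gives a tail bound $\delta$ with $\mathrm{polylog}(\Gamma/\delta)$ calls per routed unit. The only measured input is bulk recall. This is consistent with the impossibility theorem of Anonymous (2027), which concerns a monitor that is left unchanged.

**Corollary 2 (False alarms).** *Use Gaussian noise and the repair of Theorem 1. Suppose $f$ vanishes on a halfspace $\{z:\langle z,e\rangle>h\}$, where $|e|=1$, and*

$$\langle y,e\rangle\ge h/\rho+c\sqrt{2\log(1/\beta)}$$

*for some $c>1$. Then $y$ is flagged with probability at most $C\beta^{(c^2-1)\gamma-\varepsilon}$.*

The auditor need not know the halfspace, and it may differ for each benign unit. The term $h/\rho$ shows the drawback of shrinking the ensemble by adding more noise: benign units may then be carried out of the region where the monitor passes them.

The threshold $c=1$ is sharp. Take $h=0$ and benign seeds $N(c\sqrt{2\log(1/\beta)}\,e,\,I)$. If $c>1$ and $\varepsilon<(c^2-1)\gamma$, the false-alarm rate tends to zero with $\beta$, whatever blind spots $f$ has. If $c<1$, the Neyman–Pearson lemma shows that every test with miss rate $\beta$ has a false-alarm rate tending to one.

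## 6 Related work

Serrano et al. (2026) find that frontier models can act at low probabilities, and Kaur (2026) computes the sample sizes that zero-event evaluations require. Neither changes the detector being certified.

Enlarging a decision region to reduce its error goes back to the blowing-up lemma (Ahlswede et al., 1976). Liu et al. (2020) replace that enlargement by smoothing and use reverse hypercontractivity, which is due to Borell (1982) and was extended to general product spaces by Mossel et al. (2013). The guarantee for the large ensemble is a direct consequence of those inequalities. Definition 2 is an instance of their entropy formulation (Kamath, 2015; Beigi & Nair, 2016). Classifying noisy copies is also the basis of randomized smoothing (Cohen et al., 2019).

The closest algorithms come from computational concentration of measure (Mahloujifar & Mahmoody, 2019). Etesami et al. (2020) move a random point to a Hamming-close point of a set of measure $r$, with failure probability $\beta$, in time $\mathrm{poly}(n,1/r,1/\beta)$. Beigi et al. (2025) obtain dimension-free Euclidean distance for the Gaussian measure, in time polynomial in $n$. We take from this line of work the idea of steering sequentially by estimated conditional probabilities. Our notion of closeness is a likelihood ratio against noise. Under that notion the number of calls does not depend on $n$, and its dependence on $1/\beta$ is polylogarithmic.

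Weighted selection among candidates goes back to Rosenbluth & Rosenbluth (1955). Lemma 2 is in the spirit of the sampling lemma of Nisan & Zuckerman (1996). We know of no earlier algorithm that attains the reverse hypercontractive exponent with a polylogarithmic, dimension-free number of calls.

## 7 Discussion

Under a known generator that dominates the real attacks, the auditor does not have to match the system's ability to find blind spots. The repair bounds the miss rate from bulk recall alone. The remaining uncertainty lies in the false-alarm rate, which can be measured on ordinary traffic at ordinary sample sizes.

**Limitations.** We do not bound the tail of the original monitor. We give no test of Assumption 1, and seed sampling may be infeasible for generators with hidden reasoning or filtered output. Condition (R2) is useful only where noisy copies of benign units are flagged much less often than $1/\Lambda$. Without that separation the repair may flag most traffic.

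The cost is paid on every routed unit and counts only monitor calls; producing each call still requires running the generator. The polynomial's degree depends on the noise and on $\varepsilon$, and our constants give no numerical saving at $\beta=10^{-8}$. We report no experiments. The optimal power of $\log(1/\beta)$ is open.

## A PROOFS

Let $T_\sigma$ denote Gaussian noise with correlation $\sigma$ in the Gaussian case, and coordinatewise application of $\sigma I+(1-\sigma)\Pi$ in the finite case. We use four published results.

(F1) In Gaussian space, $\|T_\sigma u\|_q\ge\|u\|_p$ for positive $u$, if $q<p<1$ and $\sigma^2\le(1-p)/(1-q)$ (Borell, 1982).

(F2) On a finite space the same inequality holds if $q<p<1$ and $\sigma\le(1-p)/(1-q)$ (Mossel et al., 2013, Corollary 1.11).

(F3) In both cases and in every dimension, $\|T_\sigma g\|_2\le\|g\|_{1+s}$ for $g\ge0$, if $0<s<1$ and $\sigma^2\le s\lambda$ (Nelson, 1973; O'Donnell, 2014, Chapter 10).

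(F4) For positive $K$ and $\mu$, the minimum defining $\mathcal C(Q)$ is attained by a kernel of the form $J(y,z)=K(y,z)v(z)/Kv(y)$ with $v>0$ (Csiszár, 1975).

**Proof of Lemma 1.** It suffices to treat $u$ bounded away from zero. The general case follows by adding a constant and letting it decrease to zero.

In the Gaussian case, $\rho^2=1/(1+1/\gamma)<1/(1+\kappa)$. For small $\eta$ we therefore have $\rho^2/(1-\eta)^2\le(1-\eta)/(1+\kappa)$, and (F1) applies. The rest of the proof treats the finite case.

*Step 1: $\gamma$ is finite.* For $Q$ near $\mu$, add $\mu-QK$ to each row of $K$. This gives a feasible kernel of cost $O(\|Q-\mu\|_1^2)$, which is $O(\mathrm{KL}(Q\|\mu))$ by Pinsker's inequality. For $Q$ away from $\mu$, the feasible kernel $\Pi$ has bounded cost and $\mathrm{KL}(Q\|\mu)$ is bounded below.

*Step 2: removing a little noise.* Let $c_-$ and $c_+$ be the smallest and largest values of $K(y,z)/\mu(z)$, and put $c=(c_-/c_+)^2$. Fix $Q$ and take $J$ from (F4). Its form gives $J(y,z)\ge cJ(y',z)$ for all $y,y',z$. Averaging over $y'\sim Q$ gives $J\ge c\Pi$ entrywise. Also $K\ge c\Pi$.

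Let $\tau=1-(1-\eta)^2$, with $\eta$ small enough that $\tau<c$. Define

$$K_\tau=\frac{K-\tau\Pi}{1-\tau},\qquad J_\tau=\frac{J-\tau\Pi}{1-\tau}.$$

These are positive kernels, with $\mu K_\tau=\mu$ and $QJ_\tau=\mu$. For positive probability vectors $P'$ and $P$,

$$\mathrm{KL}(P'\|P)=\int_0^1(1-s)\sum_z\frac{(P'(z)-P(z))^2}{(1-s)P(z)+sP'(z)}\,ds.$$

Passing from rows of $(J,K)$ to rows of $(J_\tau,K_\tau)$ multiplies each numerator by $(1-\tau)^{-2}$. It multiplies each denominator by at least $(1-\tau/c)/(1-\tau)$. So for small $\eta$, uniformly in $Q$,

$$\sum_yQ(y)\,\mathrm{KL}\big(J_\tau(y,\cdot)\|K_\tau(y,\cdot)\big)\le\frac{\gamma\,\mathrm{KL}(Q\|\mu)}{(1-\tau)(1-\tau/c)}\le\frac{\mathrm{KL}(Q\|\mu)}{\kappa}.\tag{1}$$

*Step 3: one coordinate.* Jensen's inequality gives

$$\log K_\tau u(y)\ge(J_\tau\log u)(y)-\mathrm{KL}\big(J_\tau(y,\cdot)\|K_\tau(y,\cdot)\big).$$

Average over $Q$, and use $QJ_\tau=\mu$ and (1):

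$$-\kappa\,\mathbb E_Q\log K_\tau u-\mathrm{KL}(Q\|\mu)\le-\kappa\,\mathbb E_\mu\log u.$$

The supremum of the left side over $Q$ is $\log\mathbb E_\mu(K_\tau u)^{-\kappa}$. Hence $\|K_\tau u\|_{-\kappa}\ge\|u\|_0$. Direct multiplication gives $K^\circ=K_\tau T_{1-\eta}$, so (F2) yields

$$\|K^\circ u\|_{-\kappa}\ge\|T_{1-\eta}u\|_0\ge\|u\|_\eta.$$

*Step 4: products.* Suppose the inequality holds for two groups of coordinates, with kernels $K_1$ and $K_2$. Apply it to the first group, use concavity of $\|\cdot\|_\eta$ on positive functions, and then apply it to the second group:

$$\|K_1K_2u\|_{-\kappa}\ge\big\|\,\|K_2u\|_{\eta;1}\big\|_{-\kappa;2}\ge\big\|K_2\|u\|_{\eta;1}\big\|_{-\kappa;2}\ge\|u\|_\eta.$$

Induction completes the proof. □

**Proof of Lemma 2.** Condition on $\mathcal F$. The unread part of the seed has product law $\mu$. In the Gaussian case, we take this part to be $c_0y_0+\sum_{j\ge t}c_jy_j$, normalized to unit variance. Let $g=\mathbf 1_B/p$, viewed as a function of the unread part, and put

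$$\theta=\frac{(1-\eta)/m}{\eta+(m-t+1)(1-\eta)/m}\le\frac1{\eta m}.$$

Let $\bar g$ be the conditional expectation of $g$ given block $t$. We claim that $\|\bar g\|_2=\|T_{\sqrt\theta}\,g\|_2$.

In the Gaussian case this holds because $y_t$ has correlation $\sqrt\theta$ with the unread part. In the finite case, block $t$ contains each unread coordinate independently with probability $\theta$. Writing $g=\sum_Sg_S$ for the orthogonal Hoeffding decomposition, both squared norms equal $\sum_S\theta^{|S|}\|g_S\|_2^2$.

Put $s=1/(m\eta\lambda)<1$. Then $\theta\le s\lambda$, and (F3) gives

$$\|\bar g\|_2\le\|g\|_{1+s}=p^{-s/(1+s)}\le p^{-s}.$$

The probability to be bounded is $\mathbb E[\bar g\,\mathbf 1_E\mid\mathcal F]$, so Cauchy–Schwarz finishes the proof. □

**Proof of Theorem 1.** Take $\kappa$ and $\eta$ from Lemma 1, and recall that $a=1/\eta$. Let $m\ge2$ be the least integer with $m\eta\lambda\ge2\log(20m/\beta)$. Then $m=O(\log(1/\beta))$. Set

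$$\Delta=\frac r{8m},\qquad b_t=\frac r2-2\Delta t,\qquad \omega_*=\Delta^a(300m^2)^{-1/\kappa},\qquad M=\Big\lceil\frac{10m^3}{\omega_*}\Big\rceil,$$

$$k=\Big\lceil\frac{\log(10mM)}{\Delta^2}\Big\rceil,\qquad \Lambda_0=4\Big(\frac2r\Big)^a\Big(\frac{20}\beta\Big)^{1/\kappa},\qquad R=\Big\lceil\frac{16}r\log\frac2\beta\Big\rceil.$$

The number of calls is at most $R(mMk+1)$, which is polynomial in $\log(1/\beta)$. Since $1/\kappa=\gamma+\varepsilon/2$, the factor $\Lambda=R\Lambda_0$ is at most $C\beta^{-\gamma-\varepsilon}$.

*Step 1: false alarms.* Fix $f$ and $y$. Consider a reference run that selects a uniformly random candidate at every step and never stops. Its output has law $K(y,\cdot)$.

The actual run selects a candidate with probability $w/(M\hat\omega_t)$ instead of $1/M$. On completed runs, its likelihood ratio against the reference is therefore $W_m$. Success requires $W_m\le\Lambda_0$ and $f(z)=1$, so it has probability at most $\Lambda_0Kf(y)$. A union bound over the runs gives (R2).

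*Step 2: one block.* From now on $f$ has bulk recall at least $r$, and $\mathbb P$ describes one run on $y\sim\mu^n$. Let $\mathcal F_t$ record blocks $1,\dots,t$ and all draws made in the first $t$ iterations of P2 and P3.

Let $\hat V_t$ be the estimate for the selected candidate, with $\hat V_0=r$, and put $G_t=\hat V_t-b_t$. Selected candidates have positive weight, so $0<G_t\le1$. Let $O_t$ be the event that the run completes iteration $t$ and that $\hat V_j\le V_j+\Delta$ for every $j\le t$. The event $O_0$ always holds.

Condition on $\mathcal F_{t-1}$ and, in the finite case, on the coordinate set of block $t$. The values of that block then have product law $\mu$. Let $u(z_t)$ be the expected weight of candidate $z_t$, averaged over its completions, and put $\omega_t=K^\circ u(y_t)$. This is the conditional mean of each of the $M$ weights.

Jensen's inequality gives $u(z_t)^\eta\ge V_t-b_t$. Averaging $V_t$ over $z_t$ drawn from $\mu$ gives $V_{t-1}$. On $O_{t-1}$ we therefore have

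$$\mathbb E_\mu u^\eta\ge V_{t-1}-b_t\ge\hat V_{t-1}-\Delta-b_t=G_{t-1}+\Delta.$$

By Lemma 1, on $O_{t-1}$,

$$\mathbb E[\omega_t^{-\kappa}\mid\mathcal F_{t-1}]\le(G_{t-1}+\Delta)^{-a\kappa}.\tag{2}$$

We use (2) twice. Dropping $G_{t-1}$ and applying Markov's inequality gives, on $O_{t-1}$,

$$\mathbb P(\omega_t<\omega_*\mid\mathcal F_{t-1})\le\frac1{300m^2}.\tag{3}$$

Dropping $\Delta$ and conditioning successively gives

$$\mathbb EZ\le1,\qquad Z=\mathbf 1_{O_{m-1}}\prod_{t=1}^m\Big(\frac{G_{t-1}^a}{\omega_t}\Big)^\kappa.\tag{4}$$

*Step 3: conditioning on a rare set.* Let $B$ be any measurable set with $\mu^n(B)\ge\beta/2$. Write $\mathbb P_B=\mathbb P(\cdot\mid y\in B)$ and $p_t=\mathbb P(y\in B\mid\mathcal F_t)$. Each of the following five events has $\mathbb P_B$-probability at most $1/10$.

1. *Some estimate exceeds its mean by more than $\Delta$.* For every fixed seed and splitting, Hoeffding's inequality bounds the probability by $mMe^{-2k\Delta^2}$.

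2. *Some $t\le m$ has $p_{t-1}<\beta/(20m)$.* For each $t$, the probability is $\mathbb E[p_{t-1}\mathbf 1\{p_{t-1}<\beta/(20m)\}]/\mu^n(B)\le1/(10m)$.

3. *For some $t$, $O_{t-1}$ holds, $p_{t-1}\ge\beta/(20m)$, and $\omega_t<\omega_*$.* The choice of $m$ bounds the first factor in Lemma 2 by $\sqrt e$. By (3), the total probability is at most $m\sqrt{e/(300m^2)}<1/10$.

4. *Some iteration has $\omega_t\ge\omega_*$ and $\hat\omega_t<(1-1/m)\omega_t$.* Given the whole seed, its splitting and the earlier iterations, the weights are independent, lie in $[0,1]$ and have mean $\omega_t$. Their variance is at most $\omega_t$. Chebyshev's inequality gives $m^2/(M\omega_*)\le1/(10m)$ per iteration.

5. *$Z>20/\beta$.* By (4), this has $\mathbb P$-probability at most $\beta/20$. Divide by $\mu^n(B)$.

*Step 4: success on the rare set.* With $\mathbb P_B$-probability at least $1/2$, none of the five events occurs. In that case, induction on $t$ shows that $\omega_t\ge\omega_*$, that $\hat\omega_t\ge(1-1/m)\omega_t>0$, and that $O_t$ holds, for every $t\le m$. Since $(1-1/m)^{-m}\le4$ and $G_0=r/2$,

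$$W_m=\prod_{t=1}^m\frac{G_t^a}{\hat\omega_t}\le4\Big(\frac{G_m}{G_0}\Big)^aZ^{1/\kappa}\le\Lambda_0.$$

Also $V_m\ge\hat V_m-\Delta>r/4-\Delta\ge r/8$. The call in P4 uses a fresh reservoir, so it returns a flag with conditional probability $V_m$. The run therefore succeeds with $\mathbb P_B$-probability at least $r/16$.

*Step 5: repetition.* Let $B_*$ be the set of seeds on which one run succeeds with probability less than $r/16$. If $\mu^n(B_*)\ge\beta/2$, Step 4 with $B=B_*$ gives a contradiction. For every seed outside $B_*$, all $R$ runs fail with probability at most $e^{-Rr/16}\le\beta/2$. The total miss probability is at most $\beta$, which is (R1). □

**Proof of Theorem 2.** *Step 1: a hard monitor.* We find a monitor $f_0$ on $\ell$ coordinates with recall at least $r$, and a set $E$ of measure $\nu\ge2\beta$, such that

$$Kf_0\le u\ \text{ on }E,\qquad u\le\beta^{\gamma-o(1)}.$$

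In the Gaussian case, take $\ell=1$, $f_0(z)=\mathbf 1\{z\ge-\Phi^{-1}(r)\}$ and $E=\{y\le\Phi^{-1}(2\beta)\}$. Then we may take

$$u=\Phi\Big(\frac{\Phi^{-1}(r)+\rho\,\Phi^{-1}(2\beta)}{\sqrt{1-\rho^2}}\Big)=\beta^{\gamma+o(1)}.$$

In the finite case, fix $Q\ne\mu$ and $\zeta\in(0,1)$, and put

$$\ell=\Big\lfloor\frac{(1-\zeta)\log(1/\beta)}{\mathrm{KL}(Q\|\mu)}\Big\rfloor.$$

Let $f_0$ flag $z$ when its empirical law is within $\ell^{-1/3}$ of $\mu$ in total variation. Its recall tends to one. Let $E$ consist of the seeds with empirical law $Q_\ell$, where $Q_\ell\to Q$. Stirling's formula gives $\nu=\exp\{-\ell\,\mathrm{KL}(Q\|\mu)+o(\ell)\}$, which exceeds $2\beta$ for small $\beta$.

For $y\in E$, a noisy copy has empirical transition kernel $J$ with probability at most

$$\exp\Big\{-\ell\sum_xQ_\ell(x)\,\mathrm{KL}\big(J(x,\cdot)\|K(x,\cdot)\big)\Big\}.$$

There are at most $(\ell+1)^{|\Omega|^2}$ such kernels. A flag requires $Q_\ell J$ to be within $\ell^{-1/3}$ of $\mu$. By compactness and positivity of $K$, the least cost under this constraint has limit inferior at least $\mathcal C(Q)$. So we may take $u=\exp\{-\ell\,\mathcal C(Q)+o(\ell)\}$. Now let $\zeta\to0$ and let $Q$ approach the supremum defining $\gamma$, slowly enough as $\beta\to0$.

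*Step 2: part (a).* By (R1), the probability that $y\in E$ and the repair flags $y$ is at least $\nu-\beta\ge\nu/2$. By (R2), it is at most $\nu\Lambda u$. Hence $\Lambda\ge1/(2u)$.

*Step 3: part (b).* Take $L$ groups of $\ell$ coordinates, written $y^1,\dots,y^L$. Let $f_i(z)=f_0(z^i)$, where the index $i$ is uniform and unknown to the repair. For each $y$ define

$$H_y=\Big\{z:\ \#\{j:y^j\in E,\ f_0(z^j)=1\}\le u\,\#\{j:y^j\in E\}+L^{2/3}\Big\}.$$

By Hoeffding's inequality, a noisy copy of $y$ lies outside $H_y$ with probability at most $e^{-2L^{1/3}}$. Apply (R2) to the input $y$ and the monitor $f_i\mathbf 1_{H_y^c}$. Under that monitor, the repair flags $y$ with probability at most $\Lambda e^{-2L^{1/3}}$.

With the same coins, the repair behaves identically under $f_i$ unless one of its calls is a point $z\in H_y$ with $f_i(z)=1$. Nonadaptive calls do not depend on $i$. Averaging over $i$, using the definition of $H_y$, and then averaging over $y$ gives

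$$\frac\nu2\le\mathbb P(y^i\in E,\ y\text{ is flagged})\le q\,(u\nu+L^{-1/3})+\Lambda e^{-2L^{1/3}}.$$

The first inequality is (R1). Letting $L\to\infty$ yields $q\ge1/(2u)$.

*Step 4: part (c).* Once its input and coins are fixed, a repair with $q$ adaptive calls is a binary decision tree with fewer than $2^q$ query nodes. Calling all of them in advance gives a nonadaptive repair with the same output. By Step 3, $2^q\ge1/(2u)$. □

**Proof of Corollary 1.** A seed drawn conditionally on a harmful version has density at most $\Gamma$ relative to $\mu^n$. By (R1), $\mathbb P(F_i=0)\le\Gamma\beta$. Markov's inequality applied to $\mathbb P(F_i=0\mid X)$ gives (a).

Except with probability $N\Gamma\beta$, every $F_i$ equals one, which gives (c). On that event, $D=0$ requires that no attack be routed. Given $(Y_i,F_i)_{i\le N}$, this has probability $(1-\pi)^A$, which gives (b). For the last claim, condition on the recall audit and on its lower bound being correct. □

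**Proof of Corollary 2.** For a noisy copy $z$, the projection $\langle z,e\rangle$ is normal with variance $1-\rho^2$. Its mean is at least $h+\rho c\sqrt{2\log(1/\beta)}$. A flag requires $\langle z,e\rangle\le h$, so the Gaussian tail bound gives $Kf(y)\le\beta^{c^2\gamma}$. Apply (R2). □
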